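\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\e}{\mathbf e}
\newcommand{\oo}{\mathbf o}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Mat}{\boldsymbol{Mat}}
\newcommand{\Sym}{\boldsymbol{Sym}}

\title{Maximizing a Stable or Lorentzian Polynomial over the Unit Sphere without Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum of a homogeneous polynomial over the unit sphere is commonly computed through a single semidefinite relaxation, the lowest level of the sum of squares hierarchy. This relaxation is usually tight in experiments, but few classes of polynomials are known for which it must be.

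We prove that it is tight for every stable form with nonnegative coefficients, of any degree and in any number of variables. That is, if such a form $f$ has even degree $d$ and maximum $\sigma$, then $\sigma\|\x\|^d-f$ is a sum of squares. Odd degrees follow by the usual lifting. The case $f=x_1\cdots x_d$ goes back to Hurwitz. For the larger class of Lorentzian forms, which includes the basis polynomials of all matroids and the volume polynomials of convex bodies, the lowest level is tight when $d\le 8$, and in general the hierarchy is exact at a level of about $d^2/16$, whatever the dimension and the coefficients. We also show that, for these forms with linearly independent partial derivatives, the hypothesis under which Yang and Li proved global convergence of their nonconvex ADMM holds at that level exactly when the maximizer is unique up to sign.
\end{abstract}

\section{Introduction}

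Maximizing a real form $f$ of degree $d$ over the unit sphere of $\R^n$ amounts to computing the leading eigenvalue of a symmetric tensor, and is NP-hard for $d\ge3$ \cite{HL}. The standard global approach is the semidefinite programming (SDP) relaxation of Jiang, Ma and Zhang \cite{JMZ} and of Nie and Wang \cite{NW}. For even $d$, it returns the true maximum $\sigma$ if and only if $\sigma\|\x\|^d-f$ is a sum of squares (SOS). Both papers observed that this happens remarkably often. Yang and Li \cite{YL} later gave a much cheaper nonconvex alternating direction method of multipliers (ADMM). They proved that it finds the global maximizer provided that the relaxation has a dual solution with a simple leading eigenvalue.

Tightness has been proved in rather few situations. It always holds if $d=2$, $n=2$ or $(n,d)=(3,4)$ \cite{Hil}. It holds for orthogonally decomposable tensors \cite{YL}, and it persists under small perturbations of nondegenerate tight instances \cite{CAPT,YL}. Hurwitz's SOS proof of the inequality of arithmetic and geometric means \cite{Hur} settles $f=x_1\cdots x_d$. The works closest to ours extend this identity to elementary symmetric polynomials \cite{FH} and use it to relax products of nonnegative forms \cite{YP}. Nonnegative tensors admit an exact SDP on the $\ell^d$-sphere \cite{HLQS}, but not on the Euclidean one.

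Another line of work lets the level of the SOS hierarchy grow. Finite convergence is generic \cite{Hua}, and the rate in \cite{FF} applies once the level is of order $n$. See \cite{Q1,Q2} for recent quantitative and average-case studies. Finite convergence also holds under suitable convexity or hidden convexity assumptions \cite{dKL,DL}, but convexity gives no bound on the level in terms of the degree alone \cite{dKL}.

\paragraph{Motivation} The first question left open in \cite{YL} is for which kinds of tensors their hypothesis holds. They conjectured that such tensors are dense. This is too optimistic: minus the Motzkin form has a positive relaxation gap, and the gap is continuous in the tensor. So the question is one of structure. Stable and Lorentzian forms \cite{BH} are natural candidates, since they are log-concave on the positive orthant. However, convexity of the underlying problem does not make any level of the hierarchy exact (Example \ref{ex:convex}). Moreover, stable forms need not have determinantal representations \cite{Bra}, and some of their basic inequalities are not SOS \cite{KPV}.

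\paragraph{Contribution of this work} We prove that the lowest level is tight for all stable forms with nonnegative coefficients. This class has nonempty interior for every $n$ and $d$, and no genericity, symmetry or smallness is assumed. For all Lorentzian forms we prove exactness at a level that depends only on $d$, and is the lowest one for $d\le8$. Whether the lowest level suffices for Lorentzian forms of higher degree remains open. We then characterize the hypothesis of \cite{YL} on these classes by the connectivity of a graph.

The main step is an SOS certificate for the inequality which says that $f^{1/d}$ lies below its tangent planes. The inequality itself is known \cite{Gar,BH}, and is the dual form of entropic independence \cite{AJKPV}. The certificates are, to our knowledge, new.

Sect.~\ref{sec:prob} formulates the problem and states the results, which are proved in Sect.~\ref{sec:proof}. Sect.~\ref{sec:ex} gives examples, and Sect.~\ref{sec:conc} lists some questions.

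\subsection{Notations and Polynomial Operations}

We write $\one$ for the all-ones vector, $\e_i$ for the coordinate vectors, $\x^{[2]}=(x_1^2,\dots,x_n^2)$, and $D_{\vv}=\sum_iv_i\partial_i$. For a form $g$ of degree $d$, $g[\vv_1,\dots,\vv_d]$ is the symmetric multilinear form with $g[\y,\dots,\y]=g(\y)$. Inside the brackets, $\vv^j$ means $j$ copies of $\vv$. For a tensor of order $2k$, $\Mat(\cdot)$ is its $n^k\times n^k$ matricization and $\Sym(\cdot)$ is its symmetrization.

\paragraph{Sums of squares on the orthant} Let $\T_l$ be the cone of forms $p$ of degree $l$ such that $p(\x^{[2]})$ is SOS. It is closed, because the SOS cone is. It contains all squares and all forms with nonnegative coefficients of degree $l$, and $\T_l\T_{l'}\subset\T_{l+l'}$.

\paragraph{Lorentzian forms} A form $g$ of degree $d$ with nonnegative coefficients is \emph{Lorentzian} if its partial derivatives of order $d-2$ are quadratic forms with at most one positive eigenvalue, and its support has the exchange property: if $\alpha,\beta\in\operatorname{supp}g$ and $\alpha_i>\beta_i$, then there is $j$ with $\alpha_j<\beta_j$ such that $\alpha-\e_i+\e_j$ and $\beta+\e_i-\e_j$ lie in $\operatorname{supp}g$. We use the following facts from \cite[Sect.~2]{BH}.
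\begin{itemize}
\item[(L1)] The class is preserved by products, by linear substitutions with nonnegative coefficients, by $D_{\vv}$ for $\vv\ge0$, and by $1+\theta y_i\partial_j$ for $\theta\ge0$.
\item[(L2)] Every Lorentzian form is a limit of Lorentzian forms whose coefficients are all positive.
\end{itemize}
By (L1), for $\vv_1,\dots,\vv_{d-2}\ge0$ the bilinear form $B=g[\vv_1,\dots,\vv_{d-2},\cdot,\cdot]$ has at most one positive eigenvalue. Hence
\begin{equation}\label{eq:rcs}
B(\oo,\oo)>0\quad\Longrightarrow\quad \frac{B(\uu,\oo)^2}{B(\oo,\oo)}-B(\uu,\uu)\ge0\quad\text{for all }\uu .
\end{equation}

\paragraph{Stable and Rayleigh forms} A real form is \emph{stable} if it has no zero whose coordinates all have positive imaginary part. We call a Lorentzian form $g$ \emph{Rayleigh} ($1$-Rayleigh in \cite{BH}) if every derivative $p=\partial^\alpha g$, including $g$ itself, satisfies
\begin{equation}\label{eq:ray}
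p\,\partial_i\partial_jp\le\partial_ip\,\partial_jp\quad\text{on }\R^n_{>0},\quad\text{for all }i,j .
\end{equation}
Stable forms with nonnegative coefficients are Lorentzian \cite[Proposition 2.2]{BH}. It is well known that they are also Rayleigh. Indeed, each nonzero $p=\partial^\alpha g$ is stable, so $\operatorname{Im}(\partial_ip/p)\le0$ on the product of the upper half-planes. This forces $\partial_j(\partial_ip/p)\le0$ on $\R^n_{>0}$.

\section{Problem Formulation}\label{sec:prob}

Let $d=2k$, let $\mathcal A$ be the symmetric tensor of $f$, and put $\sigma=\max_{\|\x\|=1}f(\x)$. The relaxation of \cite{JMZ,NW} is
\[
(R)\qquad\max\ \langle\mathcal A,\mathcal X\rangle\quad{\rm s.t.}\quad\Mat(\mathcal X)\succeq0,\quad \mathcal X\text{ symmetric},\quad{\rm tr}\,\Mat(\mathcal X)=1 .
\]
It is \emph{tight} if its value is $\sigma$. Denote by $(R_r)$ the same relaxation for the form $\|\x\|^{2r}f$, so that $(R_0)=(R)$. By duality, $(R_r)$ is tight if and only if $\|\x\|^{2r}(\sigma\|\x\|^d-f)$ is SOS. For a Lorentzian form $f$ and $k\ge2$, define
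\[
r(f,k)=\begin{cases}0,& f\text{ is Rayleigh (in particular, if $f$ is stable)},\\ \lfloor (k-3)^2/4\rfloor,&\text{otherwise}.\end{cases}
\]
Note that $r(f,k)=0$ for $k=2,3,4$ in either case.

\begin{theorem}[Tightness]\label{th:main}
Let $f\ne0$ be a Lorentzian form of degree $d=2k\ge4$ in any number of variables, and let $r=r(f,k)$. Then both forms
\[
\|\x\|^{2r}\big(\sigma\|\x\|^d\pm f(\x)\big)
\]
are SOS, and $(R_r)$ is tight. In particular, $(R)$ is tight for every stable form with nonnegative coefficients, and for every Lorentzian form with $d\le8$.
\end{theorem}

The nonconvex ADMM of \cite{YL} starts from a symmetric $\mathcal Y^0$ and a $\Lambda^0$ with $\Mat(\Lambda^0)$ symmetric. At step $s$ it takes a leading unit eigenvector $\vv$ of $\Mat(\Lambda^s+\tau\mathcal Y^s)$ and sets
\begin{gather*}
\Mat(\mathcal X^{s+1})=\vv\vv^\top,\qquad
\mathcal Y^{s+1}=\Sym\big(\mathcal X^{s+1}+\tau^{-1}(\mathcal A-\Lambda^s)\big),\\
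\Lambda^{s+1}=\Lambda^s-\tau(\mathcal X^{s+1}-\mathcal Y^{s+1}).
\end{gather*}
Its analysis rests on the following hypothesis.
\begin{itemize}
\item[(H)] There is $\Lambda^*$ such that $\Sym(\Lambda^*)=\mathcal A$, the matrix $\Mat(\Lambda^*)$ is symmetric, and its largest eigenvalue is simple with an eigenvector $\z^{\otimes k}$, $\|\z\|=1$.
\end{itemize}
Under (H), $\z$ is a global maximizer. If $\tau>0$ is less than the gap between the two largest eigenvalues of $\Mat(\Lambda^*)$, then $\mathcal X^s$ converges to the $d$-th tensor power of $\z$ \cite[Theorem 3.3]{YL}.

The \emph{exchange graph} of $f$ has vertices $1,\dots,n$, and joins $i$ and $j$ if $\gamma+\e_i$ and $\gamma+\e_j$ lie in $\operatorname{supp}f$ for some $\gamma\in\mathbb N^n$. If $f$ is Lorentzian, repeated exchanges show that all its monomials have the same degree in the variables of a given connected component. We call this the degree of the component.

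\begin{theorem}[The hypothesis of the ADMM]\label{th:admm}
Let $f$ and $r$ be as in Theorem \ref{th:main}, and assume that $\partial_1f,\dots,\partial_nf$ are linearly independent. The following are equivalent.
\begin{enumerate}
\item The tensor of $\|\x\|^{2r}f$ satisfies {\rm(H)}, with $k+r$ in place of $k$.
\item The maximizer of $f$ on the unit sphere is unique up to sign.
\item The exchange graph is connected, or has exactly two components, both of odd degree.
\end{enumerate}
In that case, for all sufficiently small $\tau>0$, the ADMM applied to this tensor converges to the global solution from every starting point.
\end{theorem}

\begin{remark}\label{rmk:odd}
For odd $d$, the relaxation is applied to the lifted form $x_0f(\x)$ \cite{NW}, whose maximum is $\sigma\sqrt{d^d/(d+1)^{d+1}}$. Lifting preserves the Lorentzian, Rayleigh and stable properties, so the theorems apply to the lifted form. Also, tightness and {\rm(H)} are orthogonally invariant. It is therefore enough that $f$ has the required property in some orthonormal basis, which need not be known.
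\end{remark}

\section{Sum of Squares Certificates, Tightness, and Convergence}\label{sec:proof}

\subsection{The tangent inequality}

Let $g$ be a Lorentzian form of degree $d$, of either parity, with $g(\one)=1$. We discard the variables that do not occur in $g$, and put
\[
g_j(\y)=g[\y^j,\one^{d-j}],\qquad \pi_i=g[\e_i,\one^{d-1}]>0,\qquad q_i=\pi_iy_i,
\]
\[
m=g_1=\sum\nolimits_iq_i,\qquad \Delta=m^2-g_2 .
\]
By \eqref{eq:rcs}, $\Delta$ is a positive semidefinite quadratic form.

\begin{theorem}\label{th:tangent}
Let $2\le k\le d$ and $r=r(g,k)$. Then for some $\epsilon>0$,
\begin{equation}\label{eq:tangent}
m^r(m^k-g_k)-\epsilon\,m^{k+r-2}\Delta\ \in\ \T_{k+r}.
\end{equation}
\end{theorem}

For $k=d$, this certifies the tangent inequality $g\le m^d$ on the orthant. The term with $\Delta$ is needed only for Theorem \ref{th:admm}. The two values of $r$ require different arguments.

\subsection{The Rayleigh case}

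We condition on one factor at a time, as in the local-to-global and localization methods \cite{AJKPV,CE}. A lossless induction then needs a certificate for a single conditioning step in exactly the right degree. The next two lemmas provide it.

\begin{lemma}\label{lem:uni}
Let $N\ge3$, $b_0=1+1/N$ and $\zeta(b)=N+1-Nb$. There are polynomials $h$ and $R$, with $2\deg h\le N-1$ and $R>0$ on $[0,b_0]$, such that
\[
2h(b)-\zeta(b)h(b)^2-b^N=(b-1)^2R(b).
\]
\end{lemma}

\begin{proof}
Let $S(b)=\sum_{j=0}^{N-1}(j+1)b^j$. Then
\begin{equation}\label{eq:S}
1-\zeta(b)b^N=(b-1)^2S(b),
\end{equation}
and so $S(b_0)=N^2$. Put $e=\lfloor(N-1)/2\rfloor$, and let $a$ be a polynomial of degree at most $e$ with $a(b_0)=N$. Then
\[
h=\frac{1-(b-1)a}{\zeta},\qquad R=\frac{S-a^2}{\zeta}
\]
are polynomials, and $\deg h\le e$. Since $\zeta(2h-\zeta h^2)=1-(b-1)^2a^2$, the required identity follows from \eqref{eq:S}. It remains to choose $a$ so that $R>0$.

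For $N=4$, take $a=\frac{18}{5}b-\frac12$. Then $R=\frac3{20}+\frac{31}{25}b-b^2$, which is concave and is positive at $0$ and at $5/4$.

For $N\ne4$, put $t=b/b_0$ and take $a=Nt^e$. The numbers $\theta_j=(j+1)b_0^j/N^2$, $0\le j<N$, are positive and sum to $1$. We claim that $\mu=\sum_jj\theta_j<2e$. This is clear for odd $N$, where $2e=N-1$. For even $N\ge6$,
\[
\mu-(N-2)\le\theta_{N-1}-\theta_{N-3}-2\theta_{N-4}<0,
\]
because $Nb_0^3<N+4\le3N-8\le(N-2)b_0+2(N-3)$. Now
\[
(S-a^2)/N^2=\sum\nolimits_j\theta_jt^j-t^{2e}.
\]
This is positive at $t=0$. By Jensen's inequality it is at least $t^\mu-t^{2e}>0$ for $0<t<1$. At $t=1$ it vanishes, with derivative $\mu-2e<0$. As $\zeta=(N+1)(1-t)$, we get $R>0$ on $[0,b_0]$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $N\ge1$, and let $C=(c_{ij})$ be positive semidefinite with $-1/N\le c_{ij}\le1$ for all $i,j$. In the variables $q_1,\dots,q_n$, put
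\[
m=\sum\nolimits_iq_i,\qquad \Delta=\sum\nolimits_{i,j}c_{ij}q_iq_j,\qquad b_i=\sum\nolimits_j(1-c_{ij})q_j .
\]
Then $m^{N+1}-\sum_iq_ib_i^N-\epsilon\,m^{N-1}\Delta\in\T_{N+1}$ for some $\epsilon>0$.
\end{lemma}

\begin{proof}
We compute on the hyperplane $m=1$. A polynomial is said to lie in $\T_l$ if it agrees there with a member of $\T_l$. Since $m\in\T_1$, these sets increase with $l$. Two forms of equal degree that agree on the hyperplane coincide, so nothing is lost.

For $N=1$ we have $1-\sum_iq_ib_i=\Delta$. For $N=2$, let $w_i=\sum_jc_{ij}q_j=1-b_i$. Then
\[
1-\sum\nolimits_iq_ib_i^2=\Delta+\sum\nolimits_iq_i(\Delta-w_i^2),
\]
and each $\Delta-w_i^2$ is positive semidefinite, since $w_i^2\le c_{ii}\Delta\le\Delta$.

Let $N\ge3$, and put $\kappa_{ij}=1+Nc_{ij}\ge0$. Both $b_i$ and $\zeta(b_i)=\sum_j\kappa_{ij}q_j$ are linear forms in $q$ with nonnegative coefficients. For a univariate polynomial $h$, write $\varphi_h=2h-\zeta h^2$ and $h_i=h(b_i)$. The classical ground state identity for the symmetric matrix $(\kappa_{ij})$ reads
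\[
\sum_iq_i\zeta(b_i)h_i^2=\sum_{i,j}\kappa_{ij}(q_ih_i)(q_jh_j)+\frac12\sum_{i,j}\kappa_{ij}q_iq_j(h_i-h_j)^2 .
\]
It gives
\begin{equation}\label{eq:key}
\begin{split}
1-\sum_iq_i\varphi_h(b_i)={}&\Big(1-\sum_iq_ih_i\Big)^2+N\sum_{i,j}c_{ij}(q_ih_i)(q_jh_j)\\
&+\frac12\sum_{i,j}\kappa_{ij}q_iq_j(h_i-h_j)^2 .
\end{split}
\end{equation}
Because $C\succeq0$ and $\kappa_{ij}\ge0$, the right-hand side lies in $\T_{2\deg h+2}$. For the constant polynomial $h=1$ it equals $N\Delta$.

Now take $h$ from Lemma \ref{lem:uni}, so that \eqref{eq:key} lies in $\T_{N+1}$. The polynomial $\varphi_1-b^N=1+N(b-1)-b^N$ is divisible by $(b-1)^2$. Since $R>0$ on $[0,b_0]$, for small $\eta>0$ the polynomial
\[
\psi=(1-\eta)\varphi_h+\eta\varphi_1-b^N
\]
is nonnegative on $[0,b_0]$. Its degree is at most $N$. Using $1=(\zeta+Nb)/(N+1)$, write it as a binary form of degree $N$ in $(b,\zeta)$. This form is nonnegative on the positive quadrant. Its real factorization therefore expresses it as a product of linear forms with nonnegative coefficients and positive semidefinite quadratic forms. Hence $\psi(b_i)\in\T_N$. The lemma follows, with $\epsilon=\eta N$, from
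\[
1-\sum_iq_ib_i^N=(1-\eta)\Big(1-\sum_iq_i\varphi_h(b_i)\Big)+\eta N\Delta+\sum_iq_i\psi(b_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tangent} when $g$ is Rayleigh]
We use induction on $k$, for all Rayleigh forms at once. The induction hypothesis is only that $m^{k-1}-g_{k-1}\in\T_{k-1}$. This is trivial for $k=2$, and otherwise follows from \eqref{eq:tangent} for $k-1$.

Define
\[
c_{ij}=1-\frac{g[\e_i,\e_j,\one^{d-2}]}{\pi_i\pi_j}
=1-\frac d{d-1}\cdot\frac{\partial_i\partial_jg(\one)}{\partial_ig(\one)\,\partial_jg(\one)} .
\]
Then $\sum_{i,j}c_{ij}q_iq_j=\Delta$, so $C\succeq0$. Clearly $c_{ij}\le1$, and \eqref{eq:ray} gives $c_{ij}\ge-1/(d-1)\ge-1/(k-1)$. Thus Lemma \ref{lem:star} applies with $N=k-1$.

The form $g^{(i)}=\partial_ig/(d\pi_i)$ is Rayleigh, and $g^{(i)}(\one)=1$. By multilinearity, $g^{(i)}_1=b_i$ and $g_k=\sum_iq_i\,g^{(i)}_{k-1}$. Therefore
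\[
m^k-g_k=\Big(m^k-\sum_iq_ib_i^{k-1}\Big)+\sum_iq_i\big(b_i^{k-1}-g^{(i)}_{k-1}\big).
\]
The first term lies in $\epsilon m^{k-2}\Delta+\T_k$ by the lemma. The second lies in $\T_k$ by induction.
\end{proof}

\subsection{The general Lorentzian case}

Here the bound $c_{ij}\ge-1/N$ may fail. Instead we write $m^k-g_k$ as a second-order Taylor remainder, as Helton and Nie do for concave polynomials \cite{HN}, and multiply by a power of $m$, as in P\'olya's theorem. The individual terms of the remainder have no fixed sign, but their partial sums do.

\begin{lemma}\label{lem:partial}
Let $F$ be a Lorentzian form of degree $k\ge2$. Let $\oo,\vv\ge0$ and a real vector $\uu$ satisfy $F[\oo^k]=F[\vv,\oo^{k-1}]>0$ and $F[\uu,\oo^{k-1}]=0$. Then
\[
\sum_{j=0}^JF[\vv^j,\oo^{k-2-j},\uu,\uu]\le0,\qquad 0\le J\le k-2 .
\]
\end{lemma}

\begin{proof}
By (L2) we may assume that $F$ has positive coefficients. Along the approximation, the hypotheses are restored by rescaling $\vv$ and adding a multiple of $\oo$ to $\uu$, and these corrections vanish in the limit. Put
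\[
a_j=F[\vv^j,\oo^{k-j}]>0,\qquad \lambda_j=a_{j+1}/a_j,\qquad s_j=F[\vv^j,\oo^{k-1-j},\uu]/a_j ,
\]
so that $\lambda_0=1$ and $s_0=0$. For $j\le k-2$ let $B_j=F[\vv^j,\oo^{k-2-j},\cdot,\cdot]$. By \eqref{eq:rcs}, the bilinear form $E_j=B_j(\cdot,\oo)B_j(\cdot,\oo)/a_j-B_j$ is positive semidefinite. We have
\[
E_j(\vv,\vv)=a_{j+1}(\lambda_j-\lambda_{j+1}),\qquad E_j(\vv,\uu)=a_{j+1}(s_j-s_{j+1}),
\]
\[
\delta_j:=E_j(\uu,\uu)=a_js_j^2-B_j(\uu,\uu).
\]
Thus $\delta_j\ge0$, $\lambda_j\ge\lambda_{j+1}$, and $(s_j-s_{j+1})^2\le(\lambda_j-\lambda_{j+1})\delta_j/a_{j+1}$. Summing the increments and using the Cauchy--Schwarz inequality gives
\[
s_j^2\le(1-\lambda_j)\sum_{i<j}\frac{\delta_i}{a_{i+1}} .
\]
Since $a_j(1-\lambda_j)=a_j-a_{j+1}$, we obtain
\[
\sum_{j\le J}a_js_j^2\le\sum_{i<J}\delta_i\,\frac{a_{i+1}-a_{J+1}}{a_{i+1}}\le\sum_{i\le J}\delta_i ,
\]
which is the assertion.
\end{proof}

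\begin{proof}[Proof of Theorem \ref{th:tangent} in general]
For $k=2$ the claim holds with $\epsilon=1$, so let $k\ge3$. Replacing $g$ by the Lorentzian form $g_k$, we may assume that $d=k$. Put
\[
M=k-2+r=\lfloor(k-1)^2/4\rfloor,\qquad \uu=\y-m(\y)\one .
\]
Then $m(\uu)=0$ and $g[\y^j,\one^{k-2-j},\uu,\uu]=g_{j+2}-2mg_{j+1}+m^2g_j$. Summing these second differences yields
\begin{equation}\label{eq:taylor}
m^r(m^k-g)=-\sum_{j=0}^{k-2}(k-1-j)\,m^{M-j}\,g[\y^j,\one^{k-2-j},\uu,\uu].
\end{equation}

For $I=(i_1,\dots,i_M)\in\{1,\dots,n\}^M$, let $\vv_l=\e_{i_l}/\pi_{i_l}$ and $q_I=q_{i_1}\cdots q_{i_M}$. Define quadratic forms in $\y$ by
\[
Q_{I,j}(\y)=\frac{j!}{M^j}\sum_{S\subset\{1,\dots,M\},\ |S|=j}g[(\vv_l)_{l\in S},\one^{k-2-j},\uu,\uu].
\]
Since $\sum_iq_i\e_i/\pi_i=\y$, for each fixed $S$ of size $j$ we have
\[
\sum_Iq_I\,g[(\vv_l)_{l\in S},\one^{k-2-j},\uu,\uu]=m^{M-j}g[\y^j,\one^{k-2-j},\uu,\uu].
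\]
So \eqref{eq:taylor} becomes
\begin{equation}\label{eq:polya}
m^r(m^k-g)=-\sum_Iq_I\sum_{j=0}^{k-2}\omega_jQ_{I,j},\qquad \omega_j=\frac{(k-1-j)M^j}{M(M-1)\cdots(M-j+1)} .
\end{equation}

Fix $I$, and consider the form in $n+1$ variables
\[
F(t,\mathbf w)=\prod_{l=1}^M\Big(1+\frac tM D_{\vv_l}\Big)g(\mathbf w).
\]
It is Lorentzian by (L1): to apply one factor, substitute $\mathbf w+s\vv_l$ for $\mathbf w$, apply $1+(t/M)\partial_s$, and set $s=0$. With $\vv=(1,\mathbf 0)$, expanding the product gives
\[
F[\vv^j,(0,\mathbf w)^{k-j}]=\frac{j!}{M^j}\sum_{|S|=j}g[(\vv_l)_{l\in S},\mathbf w^{k-j}].
\]
As $m(\vv_l)=1$, the vectors $\oo=(0,\one)$, $\vv$ and $(0,\uu)$ satisfy the hypotheses of Lemma \ref{lem:partial}, for every real $\y$. Hence $-\sum_{j\le J}Q_{I,j}$ is positive semidefinite for each $J\le k-2$. For $J=0$ it equals $\Delta$.

For $j\le k-3$, the inequality $\omega_{j+1}\le\omega_j$ is equivalent to $j(k-1-j)\le M$, which holds by the choice of $M$. Moreover, $\omega_0-\omega_1=1$ and $\omega_{k-2}>0$. By summation by parts, $-\sum_j\omega_jQ_{I,j}-\Delta$ is positive semidefinite. Multiply by $q_I$ and sum over $I$. Since $\sum_Iq_I=m^M$, \eqref{eq:polya} gives \eqref{eq:tangent} with $\epsilon=1$.
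\end{proof}

\subsection{Tightness of the relaxation}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that every variable occurs in $f$. Otherwise, add to one occurring variable $\eta$ times the sum of the missing ones. This preserves the Lorentzian and Rayleigh properties. We can then let $\eta\downarrow0$, because $\sigma$ is continuous in $f$ and the SOS cone is closed.

Since the coefficients are nonnegative, there is a maximizer $\z\ge0$. It satisfies $f(\z)=\sigma>0$ and $\nabla f(\z)=d\sigma\z$. We claim that $\z>0$. Suppose that $z_i=0$, and choose $\alpha,\beta\in\operatorname{supp}f$ with $\alpha_i>0$ and $\z^\beta>0$. Then $\beta_i=0$, and the exchange property gives $\beta+\e_i-\e_j\in\operatorname{supp}f$ for some $j\neq i$. Hence $\partial_if(\z)>0$, a contradiction.

Substitute $x_i=z_i\xi_i$ and put $g(\xi)=f(\x)/\sigma$. Then $g(\one)=1$, $\pi_i=z_i^2$ and $\|\x\|^2=m(\xi^{[2]})$. Expanding the squares shows that
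\begin{equation}\label{eq:half}
g_k(\xi^{[2]})\pm g(\xi)=\frac12\sum_{i_1,\dots,i_d}g[\e_{i_1},\dots,\e_{i_d}]\big(\xi_{i_1}\cdots\xi_{i_k}\pm\xi_{i_{k+1}}\cdots\xi_{i_d}\big)^2 .
\end{equation}
Finally,
\begin{equation}\label{eq:split}
\frac{\|\x\|^{2r}(\sigma\|\x\|^d\pm f)}{\sigma}=\big[m^r(m^k-g_k)\big](\xi^{[2]})+m(\xi^{[2]})^r\big(g_k(\xi^{[2]})\pm g(\xi)\big).
\end{equation}
The first term is SOS by Theorem \ref{th:tangent}, and the second by \eqref{eq:half}.
\end{proof}

\subsection{The hypothesis of the nonconvex ADMM}

We need a nondegeneracy property due to Murai, Nagaoka and Yazawa \cite{MNY}, and include its short proof.

\begin{lemma}\label{lem:hess}
Let $g$ be Lorentzian of degree $d\ge2$, with $g(\one)=1$ and linearly independent partial derivatives. Then $\Delta(\y)=0$ only for $\y\in\R\one$.
\end{lemma}

\begin{proof}
We first show by induction on $d$ that, for any Lorentzian $g$, a vector $\uu$ in the kernel of $g[\one^{d-2},\cdot,\cdot]$ satisfies $D_{\uu}g=0$. This is clear for $d=2$. For $d\ge3$ and $\partial_ig\ne0$, let $B_i=g[\e_i,\one^{d-3},\cdot,\cdot]$. Then $B_i(\uu,\one)=0$, so $B_i(\uu,\uu)\le0$ by \eqref{eq:rcs}. These numbers sum to $g[\one^{d-2},\uu,\uu]=0$, so they all vanish. Thus $\uu$ is a null vector of the semidefinite form in \eqref{eq:rcs}, and hence lies in the kernel of $B_i$. By induction $D_{\uu}\partial_ig=0$ for all $i$, so $D_{\uu}g=0$.

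Now if $\Delta(\y)=0$, then $\y$ lies in the kernel of $\Delta$. This says that $\uu=\y-m(\y)\one$ lies in the kernel of $g[\one^{d-2},\cdot,\cdot]$. So $D_{\uu}g=0$, and $\uu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:admm}]
Put $K=k+r$.

$1\Rightarrow2$. Every maximizer $\x$ gives a leading eigenvector $\x^{\otimes K}$ of $\Mat(\Lambda^*)$.

$2\Rightarrow3$. If condition 3 fails, some nonempty proper union of components has even degree. Changing the signs of these coordinates in the positive maximizer $\z$ gives a maximizer other than $\pm\z$.

$3\Rightarrow1$. We use the coordinates $\xi$ of the previous proof. Let $P$ be the form \eqref{eq:split} with the minus sign. Let $H$ be the space of forms of degree $K$ vanishing at $\one$, let $W$ be the span of all products of two elements of $H$, and let $\Sigma\subset W$ be the cone of sums of squares of elements of $H$. This cone spans $W$. Since $P$ is SOS and $P(\one)=0$, we have $P\in\Sigma$. We claim that $P$ is an interior point.

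If not, there is a nonzero linear functional $L$ on $W$ with $L\ge0$ on $\Sigma$ and $L(P)=0$. The set $Z=\{p\in H:L(p^2)=0\}$ is a subspace, and $L(pp')=0$ for $p\in Z$ and $p'\in H$. It contains every form whose square occurs in some SOS decomposition of $P$. In particular:
\begin{itemize}
\item[(a)] $\xi^\beta(\xi_a^2-\xi_b^2)\in Z$ for all $a,b$ and $|\beta|=K-2$. This follows from \eqref{eq:tangent}, because $\Delta$ dominates a positive multiple of $(y_a-y_b)^2$ by Lemma \ref{lem:hess}.
\item[(b)] $\xi^\delta(\xi^\alpha-\xi^{\alpha'})\in Z$ whenever $|\delta|=r$, $|\alpha|=|\alpha'|=k$ and $\alpha+\alpha'\in\operatorname{supp}f$. This follows from \eqref{eq:half}.
\end{itemize}
Let $ij$ be an edge of the exchange graph, with $\gamma+\e_i,\gamma+\e_j\in\operatorname{supp}f$, and put $s=\xi_i-\xi_j$. Split $\gamma$ into parts of degrees $k-1$ and $k$, and apply (b) twice. This shows that $\xi^\nu s\in Z$ for at least one $\nu$ with $|\nu|=K-1$. On the other hand, $\xi^\beta s^2\in H$ for $|\beta|=K-2$, so (a) gives
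\[
L\big(\xi^{2\beta}\xi_a^2s^2\big)=L\big(\xi^{2\beta}\xi_b^2s^2\big).
\]
Hence $L(\xi^{2\nu}s^2)$ does not depend on $\nu$, and $\xi^\nu s\in Z$ for every $\nu$ with $|\nu|=K-1$.

If the graph is connected, all monomials of degree $K$ are therefore congruent modulo $Z$. If it has two components, the class of a monomial depends only on its degree in the first component, and by (a) only on the parity of that degree. As the component has odd degree, (b) identifies the two parities. In both cases $Z=H$, so $L=0$. This contradiction proves the claim.

We can thus subtract from $P$ a small multiple of the sum of the squares of a basis of $H$ and stay in $\Sigma$. In the original coordinates this gives
\[
\|\x\|^{2r}(\sigma\|\x\|^d-f)=\sum\nolimits_l\langle\mathbf p_l,\x^{\otimes K}\rangle^2,
\]
where the $\mathbf p_l$ span the symmetric tensors of order $K$ orthogonal to $\z^{\otimes K}$. Let $\Pi$ be the orthogonal projector of $\R^{n^K}$ onto the symmetric tensors, and set
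\[
\Mat(\Lambda^*)=\sigma I-\sum\nolimits_l\mathbf p_l\mathbf p_l^\top-(I-\Pi).
\]
The form defined by $\Lambda^*$ is $\|\x\|^{2r}f$, so $\Sym(\Lambda^*)$ is its tensor. The matrix $\sigma I-\Mat(\Lambda^*)$ is positive semidefinite with kernel $\R\z^{\otimes K}$. This is (H), and the convergence follows from \cite[Theorem 3.3]{YL}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Structured tensors}

Forms of odd degree are lifted here as in Remark \ref{rmk:odd}.

\paragraph{Determinants and spanning trees} For $A_1,\dots,A_n\succeq0$, the form $\det(\sum_ix_iA_i)$, if nonzero, is stable with nonnegative coefficients. So $(R)$ is tight for every tensor of mixed discriminants of positive semidefinite matrices.

A special case is the spanning tree polynomial of a simple $2$-connected graph with at least four vertices. Its partial derivatives are linearly independent, because the edge Laplacians are and $\log\det$ is strictly concave. Its exchange graph is connected, because any two edges lie on a common cycle. If the degree is odd, lifting produces two components of odd degree. In both cases Theorem \ref{th:admm} gives global convergence of the ADMM with $r=0$.

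\paragraph{Matroids and mixed volumes} The basis generating polynomial of any matroid is Lorentzian, and so is ${\rm vol}(x_1K_1+\dots+x_nK_n)$ for convex bodies $K_i\subset\R^d$ \cite{AOV,BH}. Hence $(R)$ is tight for all matroids of rank at most $8$ and all mixed volume tensors with $d\le8$. It is also tight for the Rayleigh matroids of \cite{CW}, of any rank. For $d\le10$ one can always take $r=1$, and for $d\le12$ one can take $r=2$.

\subsection{Limits of the results}

\begin{example}[Hidden convexity is not enough]\label{ex:convex}
Let $p$ be a convex quartic form in $n-1$ variables that is not SOS \cite{Ble,Sau}, and put
\[
g(\y)=(y_1+\dots+y_n)^4-\eta\,p(y_1-y_n,\dots,y_{n-1}-y_n).
\]
For small $\eta>0$, $g$ has positive coefficients and is concave on the simplex. Maximizing $f(\x)=g(\x^{[2]})$ over the sphere is thus a convex problem in $\y$, with $\sigma=1$. Yet no $(R_r)$ is tight. To see this, put $x_n=1$ and $x_i=1+t_i$ for $i<n$ in $\|\x\|^{2r}(\|\x\|^8-f)$. The lowest homogeneous part is a positive multiple of $p(\mathbf t)$, whereas the lowest homogeneous part of an SOS is SOS.
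\end{example}

\begin{example}[Odd degrees must be lifted]
For odd $d$, the unlifted optimality condition of \cite{YL} requires a $\Lambda$ with $\Sym(\Lambda)=\mathcal A$ whose rectangular matricization has spectral norm $\sigma$. Take the stable form $f=x_1x_2x_3$, for which $\sigma=1/\sqrt{27}$. Every $\Lambda$ with $\Sym(\Lambda)=\mathcal A$ has $\|\Lambda\|_F\ge\|\mathcal A\|_F=1/\sqrt6$. Its $3\times9$ matricization therefore has spectral norm at least $1/\sqrt{18}>\sigma$.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

The basic SDP relaxation has no gap on stable forms with nonnegative coefficients. On Lorentzian forms, the hierarchy terminates at a level fixed by the degree. In both cases the same certificates decide the hypothesis of the nonconvex ADMM, provided the partial derivatives are linearly independent. Two questions remain.

1) Is $(R)$ itself tight for every Lorentzian form? The first open even degree is $10$. The Rayleigh property enters our proof only through $\kappa_{ij}\ge0$ in Lemma \ref{lem:star}, and without it that lemma is false for $N\ge4$. For $C=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $q=\frac12(1+s,1-s)$, one finds $\sum_iq_ib_i^N=1+\frac12N(N-3)s^2+O(s^4)$.

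2) How large can the spectral gap in (H) be made for these forms? A lower bound in terms of a weighted exchange graph would give an explicit range for $\tau$.

\end{document}
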